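# Reducing Heterogeneous Distributed Learning to the Gaussian Sequence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many heterogeneous data blocks can be treated as if each reported a normally distributed estimate of its own parameter. Each of $K$ blocks holds $n$ observations from an unknown distribution. The score has $q$ moments and the expected score has $s$ derivatives. We construct a one-round protocol whose messages follow a Gaussian sequence model with observed covariances, each within a factor $1+\varepsilon$ of the sandwich covariance. The total variation error is at most a constant times $(K/K_n^*)^{1/2}$, where
$$K_n^*=\min\{n^{q-2},\ n^{s-1}(\log n)^s\}.$$
No procedure improves this order, even with all raw data pooled, so the reduction is possible if and only if $K=o(K_n^*)$. For bounded analytic scores, as in logistic regression with bounded covariates, the critical number of blocks is exponential in $n$. Below these thresholds, every normal-theory procedure carries over to M-estimation. In particular, the Wald test of homogeneity has its nominal level and nearly its oracle power, and the Ingster–Donoho–Jin boundary for sparse heterogeneity is attained.

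## 1 Introduction

Most methods of distributed inference begin by collecting an estimate and a standard error from each data block. The server then averages the estimates (Zhang, Duchi and Wainwright, 2013; Gu and Chen, 2023), compares them, ranks them or shrinks them. For normal estimates with known variances these tasks are well understood. Local M-estimators, however, are biased and skewed, and their variances are estimated. On the standardized scale each defect is typically of order $n^{-1/2}$, so it becomes visible across $K$ blocks once $K$ is of order $n$.

Xiao, Gu and Chen (2025) met this obstacle when testing whether a parameter component is common to all blocks. Their Wald test is calibrated for $K=o(n)$. Their extreme contrast test is valid for every $K$, but it misses the optimal detection boundary. Their local power theory for both tests requires $K=o(\sqrt n)$. This raises the question of whether such restrictions come from the data or from the choice of what the blocks transmit.

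Earlier work removes parts of the obstacle.

- Higher-order corrections reduce the bias (Koltchinskii and Zhilova, 2021; Bonhomme, Jochmans and Weidner, 2024; Bonhomme, Jochmans, Newey and Weidner, 2026), but do not correct the shape of the distribution.
- Limit theorems cover particular statistics, such as Cochran's (Guerre and Wang, 2026) or maxima (Chernozhukov, Chetverikov and Kato, 2013; Resende, 2024). With $q$ moments, even the maximum of ordinary sample means loses its Gaussian approximation near $K=n^{q/2-1}$ (Kock and Preinerstorfer, 2024).
- Comparisons of experiments cover all statistics (Nussbaum, 1996; Carter, 2002). However, an error of order $n^{-1/2}$ per block does not permit $K$ to exceed $n$.

This paper characterizes when all the blocks can be made Gaussian together. Each block sends a randomized estimate whose law is far closer to normal than the central limit theorem suggests, at an arbitrarily small cost in variance. Matching lower bounds give the following critical numbers of blocks.

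| Class | Critical number of blocks |
|---|---|
| $q$ moments, expected score of smoothness $s$ | $K\asymp\min\{n^{q-2},\,n^{s-1}\log^s n\}$ |
| Means of sub-exponential data | $\log K\asymp n^{1/3}$ |
| Means of sub-Gaussian data | $\log K\asymp n^{1/2}$ |
| Bounded analytic scores | $\log K\asymp n$ |

The closest earlier construction we know is that of Lou, Bresler and Pananjady (2024). They use positive parts of signed kernels to turn known noise laws, such as the Laplace and Erlang, into Gaussian noise. Here the laws are unknown and the variance must stay nearly efficient.

We also borrow several classical devices. The Poisson product estimator comes from exact simulation (Beskos et al., 2006), and a similar product drives the central limit theorem of McLeish (1974). We represent a root by a Kac–Rice integral, as Skovgaard (1990) did for densities of estimators. Gaining a logarithm by band-limited approximation, and proving it optimal by moment matching, follows Lepski, Nemirovski and Spokoiny (1999).

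Section 2 gives the setting. Section 3 presents the reduction and its limits, Section 4 applies it to heterogeneity tests, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries and Notations

We write $|\cdot|$ for the Euclidean and operator norms, and $\|W\|_l=(E|W|^l)^{1/l}$. The density of $N(0,I_p)$ is $\phi$, and $\Phi$ is the standard normal distribution function. The total variation and Hellinger distances satisfy $d_{TV}\le d_H$ and $d_H^2\le\min\{2d_{TV},\chi^2\}$. The square $d_H^2$ is subadditive over products.

The blocks are independent. Block $k$ holds $n_k$ i.i.d. observations from an unknown $F_k$. It has a known loss $M_k(x,\theta)$, convex in $\theta\in\mathbb R^p$. No relation between the blocks is assumed, and we drop the index $k$ when discussing one block.

Let $\psi(x,\theta)$ be a jointly measurable subgradient of the loss, let $\Psi(\theta)=E\psi(X,\theta)$, and let $\theta^*$ solve $\Psi(\theta^*)=0$. Fix $q>2$, $s\ge2$ and $B\ge1$, and put $U=\{\theta:|\theta-\theta^*|\le1/B\}$.

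**Assumption 1 (Moments).** For $\theta,\theta'\in U$ and $l\in\{2,q\}$,
$$E|\psi(X,\theta)|^q\le B,\qquad E|\psi(X,\theta)-\psi(X,\theta')|^l\le B|\theta-\theta'|.$$

**Assumption 2 (Smoothness).** On $U$, the derivatives of $\Psi$ up to order $\lceil s\rceil-1$ are bounded by $B$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$.

**Assumption 3 (Nondegeneracy).** Both $H=\Psi'(\theta^*)$ and $\Omega=E\psi(X,\theta^*)\psi(X,\theta^*)^\top$ are $\succeq I/B$.

The sandwich covariance is $\Sigma=H^{-1}\Omega H^{-1}$. For convex losses, the assumptions of Xiao, Gu and Chen (2025) with moment parameter $v$ imply ours with $q=2v$ and $s=2$. Least squares satisfies Assumption 2 for every $s$. Since only the expected score must be smooth, quantile regression with bounded covariates and a smooth conditional density is also covered.

The positive constants $c,C$ may change from line to line. They depend only on fixed parameters such as $p,q,s,B,\varepsilon$, which the procedures may use. All statements are for $n$ larger than such a constant.

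## 3 Gaussian Reduction and Its Limits

### 3.1 A Product Kernel

For a finite collection $\mathbf a=(a_1,\dots,a_N)$ of vectors in $\mathbb R^p$, define
$$\kappa_{\mathbf a}=\prod_{j=1}^N(1-a_j\cdot\nabla)\,\phi .$$
Integration by parts gives
$$\int e^{z\cdot y}\kappa_{\mathbf a}(y)\,dy=e^{z\cdot z/2}\prod_j(1+a_j\cdot z),\qquad z\in\mathbb C^p. \tag{1}$$
If $\mathbf a$ is a Poisson process with finite intensity $\nu$, then
$$E\prod_j\{1+f(a_j)\}=\exp\int f\,d\nu \tag{2}$$
for bounded complex $f$. By (1) and (2), the expectation of $\kappa_{\mathbf a}$ is exactly the normal density with mean $\int a\,d\nu$, whatever the shape of $\nu$.

The function $\kappa_{\mathbf a}$ integrates to one but takes negative values. We therefore sample from its normalized positive part $\bar\kappa_{\mathbf a}=(\kappa_{\mathbf a})_+/\int(\kappa_{\mathbf a})_+$. The next lemma shows that the negative values lie far in the tails.

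**Lemma 1.** Suppose $\sum_ja_ja_j^\top\preceq(1-\eta)I$ with $0<\eta<1$. Put $S=\sum_ja_j$ and $a_*=\max_j|a_j|$. With constants depending only on $p$ and $\eta$,

1. $|\kappa_{\mathbf a}(y)|\le Ce^{-|y-S|^2/4}$ for all $y$;
2. $\kappa_{\mathbf a}(y)>0$ whenever $a_*(1+|y-S|)\le c$.

*Proof.* For any real $\lambda$, inverting (1) along $z=\lambda+it$ gives
$$\kappa_{\mathbf a}(y)=(2\pi)^{-p}\int e^{-z\cdot y+z\cdot z/2}\prod_j(1+a_j\cdot z)\,dt. \tag{3}$$
Since $|1+a\cdot z|^2\le\exp\{2a\cdot\lambda+(a\cdot\lambda)^2+(a\cdot t)^2\}$, the integrand has modulus at most $\exp\{-\lambda\cdot(y-S)+|\lambda|^2-\eta|t|^2/2\}$. Taking $\lambda=(y-S)/2$ proves the first claim.

For the second, assume $a_*>0$. On the ball $|\lambda|\le\eta/(4a_*)$, set
$$\Lambda(\lambda)=\frac{|\lambda|^2}2+\sum_j\log(1+a_j\cdot\lambda),\qquad \tilde a_j=\frac{a_j}{1+a_j\cdot\lambda}.$$
There $\nabla^2\Lambda=I-\sum_j\tilde a_j\tilde a_j^\top\succeq\eta I/2$, and $\nabla\Lambda(0)=S$. If $|y-S|<\eta^2/(16a_*)$, then $\Lambda(\lambda)-\lambda\cdot y$ is positive on the boundary and zero at the origin. It thus has an interior minimizer, at which $y=\lambda+\sum_j\tilde a_j$.

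With this $\lambda$, the integral in (3) is a positive multiple of
$$\int e^{-|t|^2/2}\prod_j(1+i\tilde a_j\cdot t)e^{-i\tilde a_j\cdot t}\,dt.$$
The integrand has modulus between $e^{-|t|^2/2}$ and $e^{-\eta|t|^2/4}$. Its argument is at most $\sum_j|\tilde a_j\cdot t|^3/3\le a_*|t|^3$ in absolute value. The integral is real, and hence at least
$$\int e^{-|t|^2/2}dt-\frac{a_*^2}2\int|t|^6e^{-\eta|t|^2/4}dt.$$
This is positive for small $a_*$. ∎

**Lemma 2.** Let $\nu$ be a finite measure on $\{|a|\le\bar a\}$, where $\bar a\le1$. Put $\mu=\int a\,d\nu$, and suppose $\Gamma=\int aa^\top d\nu\preceq(1-2\eta)I$. Draw a Poisson process $\mathbf a$ with intensity $\nu$, and then draw $Z$ from $\bar\kappa_{\mathbf a}$. With constants depending only on $p,q,\eta$,
$$d_{TV}\{Z,N(\mu,I)\}\le Ce^{-c/\bar a^2}, \tag{4}$$
$$d_H^2\{Z,N(\mu,I)\}\le C\Big(\int|a|^qd\nu\Big)^2+C\Big(C\bar a^{-2}\int|a|^4d\nu\Big)^{\eta/(2\bar a^2)}. \tag{5}$$

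The square in the first term of (5) is what raises the threshold from $n^{q/2-1}$ to $n^{q-2}$.

### 3.2 A Gaussian Message from Each Block

Lemma 2 handles quantities that are linear in $F$. To linearize $\theta^*$, we use median-of-means pilot estimates.

**Lemma 3.** From $2Q$ groups of $m\ge C$ observations one can compute $\tilde\theta,\hat H,\hat\Omega$, with $\hat\Omega$ symmetric, such that with probability at least $1-2e^{-Q/4}$,
$$|\tilde\theta-\theta^*|\le Cm^{-1/2},\qquad|\hat H-H|\le Cm^{-1/3},\qquad|\hat\Omega-\Omega|\le o(1).$$
The last bound tends to zero as $m\to\infty$, uniformly over the class.

We call the pilot *good* when these bounds hold. Given the pilot, put
$$g(x,u)=\hat H^{-1}\psi(x,\tilde\theta+u),\qquad G(u)=Eg(X,u),\qquad u^*=\theta^*-\tilde\theta.$$
Then
$$\theta^*=\tilde\theta-G(0)+\Delta,\qquad \Delta=u^*+G(0). \tag{6}$$
The term $G(0)$ is linear in $F$. The remainder $\Delta$ is nonlinear but small, and it can be estimated with very little bias.

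**Lemma 4.** Let $J=\lceil20qs\rceil$ and fix $c_1>0$. Condition on a good pilot with $m\asymp n/\log n$. There is an estimator $\hat\Delta$ satisfying
$$n|E\hat\Delta-\Delta|^2\le C/K_n^*,\qquad\|\sqrt n\hat\Delta\|_{J+1}\le Cn^{-1/(20q)}.$$
It uses at most $c_1n$ new observations, except with probability $Ce^{-cn}$.

**Algorithm 1 (Gaussian message).** Fix small constants $\eta$ and $\bar a$. The steps use disjoint parts of the sample.

1. From $2\lfloor\eta n\rfloor$ observations, compute the pilot with $Q=\lceil4s\log n\rceil$. Set $V_1=(1-7\eta)^{-1}\hat H^{-1}\hat\Omega\hat H^{-\top}$.
2. Put $n'=(1-4\eta)n$ and take a Poisson$(n')$ number of observations. Form $a_j=-(\sqrt n/n')V_1^{-1/2}g(X_j,0)$, discard those with $|a_j|>\bar a$, and draw $Z_1$ from $\bar\kappa_{\mathbf a}$.
3. From $\lfloor\eta n\rfloor$ observations, compute independent copies $W_1,\dots,W_J$ of $\sqrt{n/\eta}\,\hat\Delta$. Draw $Z_2$ from the normalized positive part of
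$$\kappa^\circ=\sum_{l=0}^J\frac1{l!}\prod_{j\le l}(-W_j\cdot\nabla)\,\phi.$$
4. Send $Y=\tilde\theta+n^{-1/2}(V_1^{1/2}Z_1+\eta^{1/2}Z_2)$ and $V=V_1+\eta I$.

If $V_1$ is undefined or not positive definite, the block sends $(0,I)$. If a step runs out of observations, it sends $Y=0$. The latter event has exponentially small probability, so the proofs treat each step as having an unlimited supply.

**Theorem 1 (Gaussian reduction).** Let Assumptions 1–3 hold and fix $\varepsilon>0$. Put $Y^\circ=\theta^*+n^{-1/2}V^{1/2}\xi$, where $\xi\sim N(0,I)$ is independent of $V$. For suitable $\eta$ and $\bar a$,
$$d_H^2\{(V,Y),(V,Y^\circ)\}\le \frac C{K_n^*},\qquad P\{\Sigma\preceq V\preceq(1+\varepsilon)\Sigma\}\ge1-\frac C{K_n^*}.$$
Consequently, for any number of blocks and any block sizes,
$$d_{TV}\{(V_k,Y_k)_{k\le K},\ (V_k,Y_k^\circ)_{k\le K}\}\le C\Big(\sum_{k=1}^K1/K^*_{n_k}\Big)^{1/2}. \tag{7}$$

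The bound (7) covers all events at once. The server may apply any normal-theory test, confidence set, multiple testing rule or estimator with bounded loss, and keep its guarantee up to this error. When $K=o(K_n^*)$, one may let $\varepsilon$ decrease slowly to zero. The covariance $\Sigma/n$ cannot be improved in general, because the class contains the normal location model, where the sample mean is sufficient.

### 3.3 The Critical Number of Blocks

Let $n_k=n$. Fix any constant $\tau^2$ larger than the supremum of $|\Sigma|$ over the class. The worst-case Le Cam deficiency with respect to the Gaussian sequence model is
$$\delta_{n,K}=\sup_M\ \inf_{\mathcal T}\ \sup_{F_1,\dots,F_K}d_{TV}\Big\{\mathcal T(\text{data}),\ \bigotimes_{k=1}^KN(\theta_k^*,\tau^2I/n)\Big\}.$$
The suprema are over losses and distributions in the class. The infimum is over all randomized maps of the pooled raw data.

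**Theorem 2 (Exact order of the deficiency).** Let $p\ge2$ and let $B$ be large enough. Under Assumptions 1–3, uniformly in $K\ge1$,
$$\delta_{n,K}\asymp\min\{1,(K/K_n^*)^{1/2}\}.$$
In particular, $\delta_{n,K}\to0$ if and only if $K=o(K_n^*)$.

Thus neither unlimited communication nor a constant inflation of the variance moves the threshold. A Lipschitz Hessian and four moments give $K_n^*=n\log^2n$. One more derivative gives $n^2$. With all moments and all derivatives, any polynomial number of blocks is allowed.

Faster growth is possible in the following two classes, in both of which Assumption 3 is retained.

- **(a) Bounded analytic scores.** Almost surely, $\psi(X,\cdot)$ extends holomorphically to the complex ball of radius $1/B$ about $\theta^*$, with modulus at most $B$. Put $\ell_n=n$.
- **(b) Means with light tails.** The loss is $|x-\theta|^2/2$, and $E\exp(|X-\theta^*|^\gamma)\le B$ for a fixed $\gamma>0$. Put $\ell_n=n^{\gamma/(\gamma+2)}$.

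**Theorem 3 (Exponentially many blocks).** In either class there is a message satisfying the conclusions of Theorem 1 with $e^{c\ell_n}$ in place of $K_n^*$. For $B$ large enough, there are constants $c',C'>0$ such that $\delta_{n,K}\to0$ when $\log K\le c'\ell_n$, and $\delta_{n,K}\to1$ when $\log K\ge C'\ell_n$.

Class (a) includes logistic regression with bounded covariates, whether or not the model is correctly specified. Even for one block, Theorem 3 gives nearly efficient confidence ellipsoids with exponentially small coverage error.

## 4 Heterogeneity Tests

For $1\le j\le p$, consider $\mathcal H_0^{(j)}:\theta_1^{(j),*}=\dots=\theta_K^{(j),*}$. The Wald statistic formed from the messages and the oracle noncentrality are
$$\mathcal W^{(j)}=\min_t\sum_k\frac{n(Y_k^{(j)}-t)^2}{V_k^{(jj)}},\qquad \lambda^{(j)}=\min_t\sum_k\frac{n(\theta_k^{(j),*}-t)^2}{\Sigma_k^{(jj)}}.$$

We also consider the sparse alternative of Xiao, Gu and Chen (2025). Each $\theta_k^{(j),*}$ independently equals $\theta_0+(2c_0\log K/n)^{1/2}$ with probability $K^{-\beta}$, and $\theta_0$ otherwise. Here $1/2<\beta<1$ and $\theta_0$ is unknown. Put
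$$\rho^*(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$

**Theorem 4 (Level and power).** Suppose $K=o(K_n^*)$, or $\log K=o(\ell_n)$ in the classes of Theorem 3.

1. Reject $\mathcal H_0^{(j)}$ when $\mathcal W^{(j)}$ exceeds the $1-\alpha/p$ quantile $x_\alpha$ of $\chi^2_{K-1}$. The family-wise error rate is at most $\alpha+o(1)$. The power is at least $P\{\chi^2_{K-1}(\lambda^{(j)}/(1+\varepsilon))>x_\alpha\}-o(1)$.
2. Let $K\to\infty$ and $\Sigma_k^{(jj)}=\sigma^2$ for all $k$. If $c_0>\sigma^2\rho^*(\beta)$ and $\varepsilon$ is small enough, a higher criticism test on the messages has both error probabilities tending to zero. If $c_0<\sigma^2\rho^*(\beta)$, every test is asymptotically powerless in the normal location model.

At its recommended split, the extreme contrast test needs $c_0>3\sigma^2(1-\sqrt{1-\beta})^2$, and this was established for $K=o(\sqrt n)$. Theorem 4 gives the optimal constant, for exponentially many blocks in class (a).

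## 5 Conclusions

Heterogeneous distributed M-estimation reduces to the Gaussian sequence model in one round, at an arbitrarily small cost in variance, exactly when $K=o(K_n^*)$. Skewness and variance estimation impose no limit. The two real limits come from rare large scores and from roughness of the expected score.

The lower bounds concern the reduction as a whole, so a particular testing problem may remain solvable at its Gaussian rate beyond $K_n^*$. We have not optimized constants or studied finite-sample performance. Adaptation to unknown $q$ and $s$, and growing dimension $p$, remain open.

## Appendix A: Proofs for Main Theorems

### A.1 Proof for Theorem 1

The pilot is good except with probability $2n^{-s}\le C/K_n^*$. Condition on a good pilot. Both $\hat H^{-1}\hat\Omega\hat H^{-\top}$ and $Eg(X,0)g(X,0)^\top$ equal $\Sigma+o(1)$. Since $\Sigma\succeq cI$, a small $\eta$ gives $\Sigma\preceq V\preceq(1+\varepsilon)\Sigma$.

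*The linear term.* Before any are discarded, the points of Step 2 form a Poisson process whose intensity $\nu_0$ satisfies
$$\int a\,d\nu_0=\mu_1:=-\sqrt nV_1^{-1/2}G(0),\qquad\int aa^\top d\nu_0\preceq\Big\{\frac{1-7\eta}{1-4\eta}+o(1)\Big\}I\preceq(1-2\eta)I.$$
Also $\int|a|^ld\nu_0\le Cn^{1-l/2}$ for $2\le l\le q$.

Restricting to $|a|\le\bar a$ changes the mean by at most $C\bar a^{1-q}n^{1-q/2}$. The restricted intensity has $\int|a|^4d\nu\le Cn^{1-\min(q,4)/2}$. Choose the constant $\bar a$ so small that the last term of (5) is $O(n^{2-q})$. Since $d_H\{N(\mu,I),N(\mu',I)\}\le|\mu-\mu'|$, we get
$$d_H^2\{Z_1,N(\mu_1,I)\}\le Cn^{2-q}.$$

*The remainder.* Let $w=EW_1$. By independence, $E\kappa^\circ=\sum_{l\le J}(-w\cdot\nabla)^l\phi/l!$. By Taylor's formula, this is within $C|w|^{J+1}$ of $\phi(\cdot-w)$ in $L^1$.

Put $x=(1+|y|)\max_j|W_j|$. Then $|\kappa^\circ(y)/\phi(y)-1|\le C\sum_{l=1}^Jx^l$. Hence $\kappa^\circ(y)<0$ only if $x\ge c$, and so $\kappa^\circ_-\le Cx^{J+1}\phi$. Passing to the normalized positive part changes $\kappa^\circ$ by $2\int\kappa^\circ_-$ in $L^1$. Lemma 4 now gives
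$$d_{TV}\{Z_2,N(w,I)\}\le CE|W_1|^{J+1}\le Cn^{-s}.$$
With the bias bound of Lemma 4, $d_H^2\{Z_2,N(\sqrt{n/\eta}\,\Delta,I)\}\le C/K_n^*$.

Given the pilot, $Z_1$ and $Z_2$ are independent. If they had these two normal laws exactly, (6) would give $Y\sim N(\theta^*,V/n)$. As $V$ is a function of the pilot, averaging over the pilot proves the Hellinger bound. Subadditivity gives (7). ∎

### A.2 Proof for Theorem 2

*Upper bound.* Choose $\varepsilon$ with $(1+\varepsilon)|\Sigma|\le\tau^2$ throughout the class. Add independent $N\{0,(\tau^2I-V_k)/n\}$ noise to $Y_k$. This is possible in all blocks except with probability $CK/K_n^*$, so (7) gives the bound.

For the lower bounds, let $Y_1,\dots,Y_K$ be the output of any map with worst-case error $\delta$.

*Lower bound from the tails.* Take the loss $|x-\theta|^2/2$. Let $F^0$ be uniform on $\{\pm1\}^p$. Let $F^1$ equal $F^0$ with probability $1-w$ and the point $x_0e_1$ with probability $w$, where
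$$x_0=6\tau\sqrt n,\qquad w=x_0^{-q},\qquad \pi_n=nw\asymp n^{1-q/2}.$$
Both laws are in the class. Draw independent fair bits $\zeta_k$ and set $F_k=F^{\zeta_k}$. Let $N$ count the blocks with $\mathbb I\{Y_k^{(1)}>0\}=\zeta_k$.

The data can be generated by drawing every observation from $F^0$, marking it with probability $w$, and replacing marked observations by $x_0e_1$ when $\zeta_k=1$. Given the marks, the bits of unmarked blocks are independent of the output and of the other bits. A block is marked with probability at most $\pi_n$. So $N$ is stochastically smaller than $\mathrm{Bin}(K,1/2+\pi_n/2)$.

Under the Gaussian target, $N$ is binomial with success probability $1/4+\Phi(6\pi_n)/2\ge1/2+\pi_n$.

Put $x_1=1/2+\pi_n/2$ and $l=\lceil Kx_1\rceil$. The derivative of $P\{\mathrm{Bin}(K,x)\ge l\}$ in $x$ is $KP\{\mathrm{Bin}(K-1,x)=l-1\}$. By Stirling's formula, this is at least $c\sqrt K$ for $x_1\le x\le\min(3/4,x_1+K^{-1/2})$. For each fixed $\zeta$, the probabilities of $\{N\ge l\}$ under the map and under the target differ by at most $\delta$. Averaging over $\zeta$ gives
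$$\delta\ge c\min\{1,\sqrt K\,n^{1-q/2}\}. \tag{8}$$

*Lower bound from the smoothness.* Put
$$D=\lceil4s\log_2n\rceil,\qquad h=\{2e\pi^2n(D+1)\}^{-1/2},\qquad b=h^s.$$
An observation consists of independent signs $x^{(1)},\dots,x^{(p)}$. The second has mean $z$ and the others have mean zero. Use the loss
$$\tfrac12\big(x^{(1)}+x^{(2)}-\theta^{(1)}-\theta^{(2)}\big)^2+\tfrac12\sum_{j\ge2}\big(x^{(j)}-\theta^{(j)}\big)^2+bh\sin(\theta^{(2)}/h).$$
It is strongly convex because $b/h\to0$. The function $b\cos(\cdot/h)$ has bounded Hölder norm of order $s$, so Assumptions 1–3 hold for $|z|\le1/2$. The minimizer satisfies
$$z=\theta^{(2),*}+b\cos(\theta^{(2),*}/h),\qquad\theta^{(1),*}=b\cos(\theta^{(2),*}/h).$$
Thus $\theta^{(1),*}=b$ on the lattice $z\in b+2\pi h\mathbb Z$, and $\theta^{(1),*}=-b$ on the lattice $z\in\pi h-b+2\pi h\mathbb Z$.

Let $f_D$ be the density of a sum of $D+1$ independent uniforms on $[-1/2,1/2]$. Its Fourier transform $\{\sin(\pi t)/(\pi t)\}^{D+1}$ vanishes to order $D+1$ at the nonzero integers. By Poisson summation,
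$$\sum_{l\in\mathbb Z}(x+l)^jf_D(x+l)=\int u^jf_D(u)\,du\qquad(x\in\mathbb R,\ 0\le j\le D).$$
The weights $f_D\{z/(2\pi h)\}$ therefore define priors on the two lattices with the same first $D$ moments. Both are supported on $|z|\le\bar z=\pi h(D+1)$.

Relative to fair signs, the likelihood of a block is $\prod_{i\le n}(1+zx_i^{(2)})$. Expand it in the orthonormal products of signs. The squared $L^2$ distance between the two mixtures is then at most
$$4\sum_{j>D}\binom nj\bar z^{2j}\le4\sum_{j>D}\Big(\frac{en\bar z^2}{D+1}\Big)^j=4\cdot2^{-D}.$$
Their total variation distance is thus at most $n^{-2s}$.

Use one prior or the other, independently in $K'=\min\{K,\lfloor1/(nb^2)\rfloor\}$ blocks, and fix the remaining blocks. Under the two Gaussian targets, the event $\sum_{k\le K'}Y_k^{(1)}>0$ has probabilities $\Phi(\pm b\sqrt{nK'}/\tau)$. Hence
$$2\delta+K'n^{-2s}\ge cb\sqrt{nK'}.$$
Here $nb^2\asymp n^{1-s}\log^{-s}n$, and $K'n^{-2s}\le n^{-s}$ is negligible. So $\delta\ge c\min\{1,(Knb^2)^{1/2}\}$. Together with (8), this proves the theorem. ∎

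### A.3 Proof for Theorem 3

*The linear term.* Both classes satisfy Assumptions 1–3 with $q=4$, $s=2$ and a larger $B$. Given a small $r>0$, apply Lemma 3 with a large constant $m$ and $Q\asymp n$. All three pilot errors are then at most $r$, except with probability $Ce^{-cn}$. Condition on this event.

Run Step 2 with $\bar a=C_2\ell_n^{-1/2}$ and $C_2$ large. In class (a) no point is discarded. In class (b) a discarded observation has $|X-\theta^*|\ge n^{1/(\gamma+2)}$, so the mean changes by at most $Ce^{-c\ell_n}$. By (4), $Z_1$ is within $Ce^{-c\ell_n}$ of $N(\mu_1,I)$.

In class (b) we take $\hat H=I$. Then $\Delta=0$, and we draw $Z_2$ from $N(0,I)$.

*The remainder in class (a).* We construct a bounded, exactly unbiased estimator of $\Delta$. Expand $u-g(x,u)=\sum_\iota c_\iota(x)u^\iota$ over multi-indices, and let $\bar c_\iota=Ec_\iota(X)$. Cauchy's estimates give $|c_\iota(x)|\le C_0^{1+|\iota|}$ with $C_0\ge1$. The pilot bounds give $|\bar c_\iota|\le Cr$ for $|\iota|\le1$. The map $u\mapsto u-G(u)$ is a contraction near $u^*$, so its iterates from zero converge to $u^*$.

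Expanding these iterates gives a sum over finite rooted trees $\mathsf t$. Each node $v$ has a type $j_v\le p$ and a multi-index $\iota_v$, whose $l$-th entry is its number of ordered children of type $l$. A tree contributes
$$e_{j_{\rm root}}\prod_v\bar c_{\iota_v}^{(j_v)}.$$
Set $b_\iota=r_0$ for $|\iota|\le1$ and $b_\iota=C_0^{1+|\iota|}$ otherwise. Give each tree the weight $w(\mathsf t)=\prod_vb_{\iota_v}$. Fix $r_0$ so small that $2\sum_\iota b_\iota(4r_0)^{|\iota|}\le4r_0$. Induction on depth gives
$$\sum_{\mathsf t}2^{|\mathsf t|}w(\mathsf t)\le4pr_0, \tag{9}$$
where $|\mathsf t|$ is the number of nodes. For $Cr\le r_0/2$, the tree series thus converges absolutely to $u^*$. The one-node trees sum to $-G(0)$, so the other trees sum to $\Delta$. Each of those has at least two nodes with $|\iota_v|\le1$.

We use Theorem 2 of Nacu and Peres (2005). It states that if $f$ is real analytic from a closed interval in $(0,1)$ into $(0,1)$, then an $f(x)$-coin can be simulated from independent $x$-coins. For each $x$ in the interval, the number of coins used has an exponential tail.

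For $|\iota|\le1$, one observation yields a coin with success probability $(1+\bar c_\iota^{(j)}/C_0^2)/2$. A fixed affine $f$ near $1/2$ therefore yields a random sign with mean $\bar c_\iota^{(j)}/r_0$. The likelihood ratio of $l$ such coins to fair coins is at most $(1+Cr)^l$. So the exponential tail at $x=1/2$ gives a uniform exponential tail for small $r$.

Draw a tree with at least two nodes, with probability proportional to its weight. Estimate each ratio $\bar c_{\iota_v}^{(j_v)}/b_{\iota_v}$ independently:

- if $|\iota_v|\ge2$, use $c_{\iota_v}^{(j_v)}(X)/b_{\iota_v}$;
- if $|\iota_v|\le1$, average $\lceil r^{-2}\rceil$ of the signs just constructed.

Multiply these estimates, the total weight and $e_{j_{\rm root}}$ to obtain $\hat\Delta$. Every estimate lies in $[-1,1]$, and at least two have second moment at most $Cr^2$. With $C$ independent of $r$,
$$E\hat\Delta=\Delta,\qquad|\hat\Delta|\le C,\qquad E|\hat\Delta|^2\le Cr^4,$$
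and the expected number of observations used is at most $Cr^{-2}$. By (9), this number also has a uniformly bounded exponential moment.

Take a Poisson number of copies with mean $n''=c\eta r^2n$, where $c$ is small and independent of $r$. They use at most $\eta n$ observations, except with exponentially small probability. The points $\sqrt{n/\eta}\,\hat\Delta_j/n''$ have length $O(n^{-1/2})$, and their intensity satisfies
$$\int a\,d\nu=\sqrt{n/\eta}\,\Delta,\qquad\int|a|^2d\nu\le Cr^2/\eta^2.$$
Choose $r$ so that the last bound is at most $1/2$. Then (4) supplies $Z_2$ with error $Ce^{-cn}$. We conclude as in A.1 and in the upper bound of A.2.

*Lower bound.* Use $F^0$, $F^1$ and $\zeta_k$ from A.2, now with $x_0=(n/\ell_n)^{1/2}$ and $\pi_n=nw=e^{-\ell_n}$. These laws lie in the relevant class. Put $y_0=4\tau\sqrt{\ell_n}$ and
$$N=\sum_k\mathbb I\{\sqrt nY_k^{(1)}/\tau<-y_0\}\,\{(1-\pi_n)(1-\zeta_k)-\zeta_k\}.$$
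We have $(F^1)^{\otimes n}\ge(1-\pi_n)(F^0)^{\otimes n}$. Given the data and the output, the $\zeta_k$ are therefore independent with odds at least $1-\pi_n$. So $N$ has conditional mean at most zero and conditional variance at most $K$.

Under the Gaussian target, the standardized shift is $d=\pi_n/(\tau\sqrt{\ell_n})$, and
$$\Phi(-y_0-d)\le e^{-y_0d}\Phi(-y_0)\le(1-2\pi_n)\Phi(-y_0).$$
There $N$ has variance at most $K$ and mean at least $Kd_0$, where $d_0=\pi_n\Phi(-y_0)/2\ge e^{-C\ell_n}$. Chebyshev's inequality for the event $\{N\ge Kd_0/2\}$ gives $\delta_{n,K}\ge1-8/(Kd_0^2)$. ∎

### A.4 Proof for Theorem 4

Up to an error $o(1)$, we may assume two things. First, $\Sigma_k\preceq V_k\preceq(1+\varepsilon)\Sigma_k$ for all $k$. Second, given the $V_k$, the $Y_k$ are independent $N(\theta_k^*,V_k/n)$.

Then $\mathcal W^{(j)}$ is conditionally $\chi^2_{K-1}$ under the null. In general it is noncentral $\chi^2_{K-1}$ with noncentrality at least $\lambda^{(j)}/(1+\varepsilon)$. This and the union bound prove the first claim.

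For the second, add independent noise so that each $Y_k^{(j)}$ has variance $\bar v/n$, where $\bar v=\max_kV_k^{(jj)}$. Subtract the average, add one common $N\{0,\bar v/(nK)\}$ variable, and standardize. The results are independent normals with unit variance and means $\sqrt{n/\bar v}\,(\theta_k^{(j),*}-\bar\theta)$, where $\bar\theta$ is the average parameter. Replacing $\bar\theta$ by $\theta_0$ moves the mean vector by $O_P(K^{1/2-\beta}\sqrt{\log K})=o_P(1)$.

The problem is now to test $N(0,1)$ against
$$(1-K^{-\beta})N(0,1)+K^{-\beta}N(\sqrt{2r\log K},1),\qquad r\ge \frac{c_0}{(1+\varepsilon)\sigma^2}.$$
Higher criticism is monotone in each observation and has vanishing errors when $r>\rho^*(\beta)$ (Donoho and Jin, 2004). When $r<\rho^*(\beta)$, the sum of the errors of any test is at least $1-o(1)$ (Ingster, 1997). The latter applies with $r=c_0/\sigma^2$ in the normal location model with covariance $\sigma^2I$ and the other components fixed. ∎

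## Appendix B: Proofs for Lemmas

### B.1 Proof for Lemma 2

*Moments of the kernel.* By (2), $E\prod_j|1+ia_j\cdot t|^2=e^{t^\top\Gamma t}$. Since $\Gamma\preceq(1-2\eta)I$, this justifies taking first and second moments, and derivatives in $y$, under the integral (3) with $\lambda=0$. We get $E\kappa_{\mathbf a}(y)=\phi(y-\mu)$. Also,
$$E\prod_j(1+ia_j\cdot t)(1+ia_j\cdot t')=\exp\{i\mu\cdot(t+t')-t^\top\Gamma t'\}.$$
So $E\kappa_{\mathbf a}(y)\kappa_{\mathbf a}(y')$ is the normal density on $\mathbb R^{2p}$ with mean $(\mu,\mu)$ and covariance $\begin{pmatrix}I&\Gamma\\\Gamma&I\end{pmatrix}$.

Put $x=y-\mu$. On the diagonal $y'=y$, the exponent of this density is $-x^\top(I+\Gamma)^{-1}x$. Adding a fixed point $a$ to the configuration applies $1-a\cdot\nabla$ in each variable. Hence, for $|a|\le1$, including $a=0$,
$$\|\kappa_{\mathbf a\cup\{a\}}(y)\|_2\le C(1+|x|)e^{-|x|^2/(4-4\eta)}. \tag{10}$$

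*The exceptional event.* Let $\mathcal B$ be the event that $\sum_ja_ja_j^\top\not\preceq(1-\eta)I$. On $\mathcal B$, the sum $\sum_j(u\cdot a_j)^2$ exceeds its mean by $\eta/2$ for some $u$ in a fixed $\eta/4$-net of the unit sphere. The summands are at most $\bar a^2$, and the variance of the sum is at most $\int|a|^4d\nu\le p\bar a^2$. The inequalities of Bernstein and Bennett hold for Poisson sums by (2). They give
$$P(\mathcal B)\le C\min\Big\{e^{-c/\bar a^2},\ \Big(C\bar a^{-2}\int|a|^4d\nu\Big)^{\eta/(2\bar a^2)}\Big\}. \tag{11}$$

*Proof of (4).* The distance is at most $E\int(\kappa_{\mathbf a})_-$. Outside $\mathcal B$, Lemma 1 bounds this integral by $Ce^{-c/\bar a^2}$. The contribution of $\mathcal B$ is at most $CP(\mathcal B)^{1/2}$, by (10) and the Cauchy–Schwarz inequality. Now apply (11).

*Proof of (5).* We always have $|\bar\kappa_{\mathbf a}-\kappa_{\mathbf a}|\le|\kappa_{\mathbf a}|$. Outside $\mathcal B$, Lemma 1 gives
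$$(\kappa_{\mathbf a})_-(y)\le Ca_*^q(1+|y-S|)^q|\kappa_{\mathbf a}(y)|,\qquad\int(\kappa_{\mathbf a})_-\le Ca_*^q.$$
The second bound controls the normalization of the positive part. Therefore
$$|\bar\kappa_{\mathbf a}(y)-\kappa_{\mathbf a}(y)|\le|\kappa_{\mathbf a}(y)|\Big\{\mathbb I_{\mathcal B}+C(1+|y-S|)^q\sum_j|a_j|^q\Big\}.$$
Take expectations, using the Mecke formula $E\sum_jf(a_j,\mathbf a)=\int Ef(a,\mathbf a\cup\{a\})\,d\nu(a)$. Every fixed moment of $S-\mu$ is bounded, because its cumulants are bounded by $\int|a|^2d\nu\le p$. The Cauchy–Schwarz inequality and (10) give
$$|E\bar\kappa_{\mathbf a}(y)-\phi(x)|\le C\Big\{P(\mathcal B)^{1/2}+\int|a|^qd\nu\Big\}(1+|x|)^{q+1}e^{-|x|^2/(4-4\eta)}.$$
Square, divide by $\phi(x)$ and integrate. The integral converges because $1/(2-2\eta)>1/2$. This bounds the $\chi^2$ divergence, and (11) completes the proof. ∎

### B.2 Proof for Lemma 3

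Let $\bar M$ and $\bar\psi$ denote averages over one group. For fixed $u$,
$$m\{\bar M(\theta^*+u/\sqrt m)-\bar M(\theta^*)\}=\sqrt m\,u\cdot\bar\psi(\theta^*)+\tfrac12u^\top Hu+r_m(u).$$
Write the left side as an integral of the subgradient along a segment. Assumptions 1 and 2 then show that $r_m(u)$ has mean and variance $O(m^{-1/2})$.

The basic corollary of Hjort and Pollard (1993) states that the minimizer of a convex process with such an expansion is within $o_P(1)$ of the minimizer of its quadratic part. This applies along any sequence of models in the class, after passing to a subsequence on which $H$ converges. So, uniformly over the class and for large $m$, a group minimizer exists and lies within $Cm^{-1/2}$ of $\theta^*$ with probability at least $0.9$. Let $\tilde\theta$ be the coordinatewise median of $Q$ such estimates, using zero when no minimizer exists. Hoeffding's inequality gives the first bound with probability at least $1-e^{-Q/4}$.

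Condition on this bound. In each remaining group, estimate the $j$-th column of $H$ by $\{\bar\psi(\tilde\theta+te_j)-\bar\psi(\tilde\theta)\}/t$, with $t=m^{-1/3}$. The bias is $O(t)$ and the standard deviation is $O\{(mt)^{-1/2}\}=O(t)$.

Estimate $\Omega$ by the group average of $\psi\psi^\top$ at $\tilde\theta$. Its mean is $\Omega+o(1)$ by Assumption 1. It obeys the weak law of large numbers uniformly, because $q>2$. Entrywise medians and a second use of Hoeffding's inequality give the other two bounds. ∎

### B.3 Proof for Lemma 4

Put
$$b_1=\frac1{10q},\quad b_2=\frac{b_1}{2p+4},\quad R=n^{-1/2+b_2},\quad T=n^{1/2-b_1},\quad h=\frac{C_1}{\sqrt{n\log n}}.$$
The constant $C_1$ is chosen below. Since the pilot is good, $|u^*|\le R$ and $|G'(u)-I|\le Cn^{-1/4}$ for $|u|\le4R$. The function $f(u)=u-G(u)+G(0)$ therefore satisfies $f(u^*)=\Delta$ and $|f(u)|\le CRn^{-1/4}$ on that ball.

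*An integral representation.* Let $\chi$ be a smooth, real, even function, supported in the unit ball and equal to one near zero. Define
$$L_h(w)=(2\pi)^{-p}\int\chi(ht)e^{it\cdot w}dt.$$
This is a rescaled Schwartz function with integral one, and all its other moments vanish. Set
$$\mathcal I=\int_{|u|\le3R}f(u)\,L_h\{G(u)\}\det G'(u)\,du.$$

The map $G$ is injective on this ball, and its image contains $\{|w|\le R\}$. Substitute $w=G(u)$. By the inverse function theorem, $f\circ G^{-1}$ equals a polynomial with bounded coefficients and constant term $\Delta$, plus a remainder bounded by $C|w|^s$, on $|w|\le R$. Since $h/R\le Cn^{-b_2}$, the integrals over $|w|>R$ are smaller than any power of $n$. Thus
$$|\mathcal I-\Delta|\le Ch^s,\qquad\int_{|u|\le3R}|L_h\{G(u)\}|\,du\le C. \tag{12}$$

*The estimator.* Write $[w]=w\,\mathbb I\{|w|\le T\}$. Choose weights $d_1,\dots,d_{\lceil s\rceil}$ with $\sum_ld_ll^j=\mathbb I\{j=1\}$ for $1\le j\le\lceil s\rceil$.

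Let $m'=\lfloor c_1n/(p+3)\rfloor$. Let $\mathbb P_0,\dots,\mathbb P_p$ denote averages over independent subsamples of size $m'$. Take one further subsample $X_1,\dots,X_N$ with $N\sim$ Poisson$(m')$. Define
$$\hat f(u)=u-\mathbb P_0[g(X,u)-g(X,0)],$$
$$\hat D(u)e_j=h^{-1}\sum_ld_l\,\mathbb P_j[g(X,u+lhe_j)-g(X,u)],\qquad 1\le j\le p,$$
$$\hat L(u)=(2\pi)^{-p}\int\chi(ht)\prod_{j\le N}\Big(1+\frac{i\,t\cdot[g(X_j,u)]}{m'}\Big)dt.$$
The last quantity is real because $\chi$ is even. Set
$$\hat\Delta=\int_{|u|\le3R}\hat f(u)\,\hat L(u)\det\hat D(u)\,du.$$
This uses at most $c_1n$ observations unless $N>2m'$.

*Bias.* Truncating a random vector $w$ changes its mean by at most $T^{1-q}E|w|^q$. Assumptions 1 and 2 and identity (2) give
$$E\hat f=f+O(RT^{1-q}),\qquad E\hat D=G'+O(h^{s-1}+T^{1-q}),$$
$$E\hat L=L_h(E[g])=L_h(G)+O(h^{-p-1}T^{1-q}).$$
The three factors are independent, and so are the columns of $\hat D$. In particular $E\det\hat D=\det E\hat D$. Replace $E\hat L$, then $\det E\hat D$, then $E\hat f$ by their targets. By (12),
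$$|E\hat\Delta-\mathcal I|\le C\big\{(R/h)^{p+1}n^{-1/4}T^{1-q}+Rn^{-1/4}(h^{s-1}+T^{1-q})+RT^{1-q}\big\}.$$
Now $(R/h)^{p+1}\le Cn^{1/40}$, $Rn^{-1/4}\le h$ and $T^{1-q}\le n^{(1-q)/2+1/10}$. With (12), these give
$$|E\hat\Delta-\Delta|\le C\{h^s+n^{(1-q)/2}\},$$
which is the first claim.

*Moments.* Let $l=J+1$. By Bernstein's inequality, a centered average of $m'$ independent variables, bounded by $T$ and with variance $\sigma^2$, has $L^l$ norm at most $C(\sigma/\sqrt{m'}+T/m')$. Hence
$$\sqrt n\|\hat f(u)\|_l\le C(n^{b_2-1/4}+R^{1/2}+n^{-b_1})\le Cn^{-b_1}.$$
Each column of $\hat D(u)$ has $L^l$ norm at most $C\{1+(m'h)^{-1/2}+T/(m'h)\}\le C$. Hadamard's inequality and independence give $\|\det\hat D(u)\|_l\le C$.

For $|t|\le1/h$ we have $|t\cdot[g]|/m'=o(1)$. So (2) gives
$$E\prod_{j\le N}\Big|1+\frac{i\,t\cdot[g(X_j,u)]}{m'}\Big|^l\le\exp\Big\{\frac{l\,E|g(X,u)|^2}{m'h^2}\Big\}\le n^{lb_2},$$
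once $C_1$ is large enough. Thus $\|\hat L(u)\|_l\le Ch^{-p}n^{b_2}$. By independence and Minkowski's inequality,
$$\|\sqrt n\hat\Delta\|_l\le C(R/h)^pn^{b_2-b_1}\le Cn^{-b_1/2}=Cn^{-1/(20q)}.$$
This is the second claim. ∎
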